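# THE JUMPS OF THE ADJOINT ARC IN NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a state constraint $x(t)\in X$ the adjoint arc may jump, and the known necessary conditions place each jump in the convexified normal cone to $X$. We prove a stronger law for autonomous problems of Bolza with Lipschitz data, compact velocity sets, and pointed normal cones. A single adjoint arc satisfies the usual conditions, and each of its interior jumps is a sum of two normal vectors, one orthogonal to an incoming velocity and the other to an outgoing velocity. We assume neither convexity, nor normality, nor regularity of the optimal velocity. For smooth regular Lagrangians and Lipschitz arcs whose speed is bounded away from zero, we prove two converses. In every dimension, an arc satisfying the new conditions for a given pointed cone is locally minimizing in some constraint set whose normals lie arbitrarily close to that cone. In the plane, the new conditions characterize local minimality in the given set.

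## 1. Introduction

This paper concerns the discontinuities of the adjoint arc in the problem

$$
\begin{aligned}
\text{minimize}\quad &\Lambda[x]:=l(x(a),x(b))+\int_a^b L(x(t),\dot x(t))\,dt\\
\text{subject to}\quad &x\in AC([a,b];\mathbb R^n),\qquad \dot x(t)\in F(x(t))\ \text{ a.e.},\\
&x(t)\in X\quad\forall t\in[a,b],\qquad (x(a),x(b))\in S.
\end{aligned}\tag{P}
$$

The closed set $X$ may have edges and corners of either sense. We write $N_X$ and $\partial$ for the limiting normal cone and subdifferential [15], and $N(x):=\operatorname{cl\,co}N_X(x)$ for Clarke's normal cone.

Loewen and Rockafellar [10] proved that if $N$ is pointed along a solution $\bar x$, then there is an adjoint arc $p$ of bounded variation for which the singular part of $dp$ is $N(\bar x(t))$-valued. Much of the convexification has since been removed from the Euler–Lagrange and transversality conditions. The information about jumps has stayed the same: $p(t+)-p(t-)$ lies in $N(\bar x(t))$, and in an autonomous problem the Hamiltonian is unchanged across the jump.

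This information is inadequate even for shortest paths around a wedge. Take $L=\frac12|v|^2$, let $F$ be the closed ball of radius $2$ in $\mathbb R^2$, and set

$$
X=\{x:x_2\ge-2|x_1|\},\qquad 
\bar x(t)=\begin{cases}t\,(-1,0),&-1\le t\le0,\\ t\,(\tfrac35,-\tfrac45),&0\le t\le1,\end{cases}\tag{1.1}
$$

with both endpoints fixed. This arc bounces off the tip of the wedge, and every small chord across its corner improves it. Yet $p=\dot{\bar x}$ satisfies all the conditions just mentioned. Its jump $\frac45(2,-1)$ even belongs to the unconvexified cone $N_X(0)$.

We supply the missing condition. It is customary, as in [10], to identify adjoint arcs that differ only at their interior points of discontinuity. Here we keep the value $p(t)$ at such a point, because it divides the jump into two impulses

$$
n^-(t):=p(t)-p(t-),\qquad n^+(t):=p(t+)-p(t).
$$

The new condition says that both impulses are normal to $X$ and that neither does any work.

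An optimal velocity need not have one-sided limits. For an interval $J$, let $V(J)$ be the smallest closed convex set containing $\dot{\bar x}(s)$ for almost all $s\in J$. The sets of *incoming* and *outgoing velocities* at $t$ are

$$
V^-(t):=\bigcap_{\delta>0}V((t-\delta,t)),\qquad V^+(t):=\bigcap_{\delta>0}V((t,t+\delta)).
$$

They reduce to $\{\dot{\bar x}(t\pm)\}$ when these limits exist. With $\Psi$ denoting an indicator function, put

$$
L_\lambda:=\lambda L+\Psi_{\operatorname{Gr}F},\qquad H_\lambda(x,p):=\max_{v\in F(x)}\{\langle p,v\rangle-\lambda L(x,v)\}.
$$

Hypotheses (H1)–(H3), listed in §2, require Lipschitz data and compact velocity sets.

**1.1. Theorem.** *Assume* (H1)–(H3). *Let $\bar x$ be a $W^{1,1}$-local minimizer for* (P), *and suppose that*

$$N(\bar x(t))\text{ is pointed for each }t\in[a,b].\tag{CQ}$$

*Then there exist $\lambda\in\{0,1\}$ and a function $p:[a,b]\to\mathbb R^n$ of bounded variation, not both zero, together with a constant $h$ and an integrable function $\eta$, such that*

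(a) $\eta(t)\in\operatorname{co}\{\zeta:(\zeta,p(t))\in\partial L_\lambda(\bar x(t),\dot{\bar x}(t))\}$ *a.e.;*

(b) $\langle p(t),\dot{\bar x}(t)\rangle-\lambda L(\bar x(t),\dot{\bar x}(t))=H_\lambda(\bar x(t),p(t))=h$ *a.e.;*

(c) $(p(a),-p(b))\in\lambda\partial l(\bar x(a),\bar x(b))+N_S(\bar x(a),\bar x(b))$*;*

(d) *the measure $dp-\eta\,dt$ is $N(\bar x(t))$-valued.*

*Moreover,*

(e) *for every $t\in(a,b)$ there are $v^\pm\in V^\pm(t)$ with*
$$n^\pm(t)\in N(\bar x(t)),\qquad \langle n^-(t),v^-\rangle=0=\langle n^+(t),v^+\rangle;$$

(f) *one has $n^+(a)\in N(\bar x(a))$ and $n^-(b)\in N(\bar x(b))$, and there are $v^+\in V^+(a)$ and $v^-\in V^-(b)$ with*
$$\langle n^+(a),v^+\rangle\le0\le\langle n^-(b),v^-\rangle.$$

Conclusions (a)–(d) are known. The new assertion is that (e) and (f) hold for the same arc, at all of its jumps. When $F(x)$ and $L(x,\cdot)$ are convex, (a) implies the Hamiltonian inclusion [8, 14], so this arc also plays the three roles identified in [10].

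In example (1.1), the case $\lambda=0$ forces $p=0$. Hence $\lambda=1$ and $p=\dot{\bar x}$ a.e. Condition (e) requires $n^-(0)$ and $n^+(0)$ to be nonnegative multiples of $(0,-1)$ and $(-4,-3)$. Their sum cannot be $\frac45(2,-1)$, so the bouncing arc is excluded.

Geometrically, the segments $[p(t-),p(t)]$ and $[p(t),p(t+)]$ lie in supporting hyperplanes of the convex set $\{H_\lambda(\bar x(t),\cdot)\le h\}$. The adjoint must be able to pass around this set in normal directions, whereas (d) allows it to pass straight through. Where $X$ is convex or smooth, (e) follows from (b) and (d), with one impulse equal to zero. Its force lies at reentrant corners, such as the edges and vertices of obstacles.

Data that are Lipschitz in $t$ are covered by adjoining $t$ to the state. So are moving constraints with closed graph, with (CQ) imposed in space-time. We do not treat merely measurable time dependence.

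**Converse results.** Condition (e) cannot be improved in terms of the normal cone and the Hamiltonian. For a single corner this is Proposition 4.1 below. For smooth problems we prove it for general arcs, whose multipliers may have infinitely many atoms and a singular continuous part.

Call $L$ *regular* if it is $C^\infty$ on $\mathbb R^n\times\mathbb R^n$, the matrix $L_{vv}$ is positive definite, and $L$ is superlinear in $v$, locally uniformly in $x$. Velocities are now unconstrained, and $H$ denotes the Legendre transform of $L$. Let $C(t)$ be closed convex pointed cones. A Lipschitz arc $\bar x$ on an open interval is an *extremal with reactions in $C(t)$* if:

- $p:=L_v(\bar x,\dot{\bar x})$ agrees a.e. with a function of locally bounded variation, and $H(\bar x,p)$ is a.e. constant;
- the measure $\nu:=dp-L_x(\bar x,\dot{\bar x})\,dt$ is $C(t)$-valued;
- each jump of $p$ has the form $n^-+n^+$, where $n^\pm\in C(t)$ and $\langle n^\pm,\dot{\bar x}(t\pm)\rangle=0$.

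The one-sided limits exist because $\dot{\bar x}=H_p(\bar x,p)$.

We say that $\bar x$ *minimizes locally in $X$ at $\tau$* if there are a compact interval $J$ with $\tau\in\operatorname{int}J$ and an open ball $B$ about $\bar x(\tau)$ with the following property: $\bar x(J)\subseteq X\cap B$, and $\bar x|_J$ minimizes $\int_JL$ among the absolutely continuous arcs $J\to X\cap B$ having the same endpoints.

**1.2. Theorem.** *Let $L$ be regular, and let $\bar x$ be a Lipschitz arc defined near $\tau$ with $\operatorname{ess\,inf}|\dot{\bar x}|>0$. Let $U$ be an open convex cone with $0\notin U$. The following are equivalent.*

(i) *The arc $\bar x$ minimizes locally at $\tau$ in some closed set $X$ for which $N(\bar x(\tau))\setminus\{0\}\subseteq U$.*

(ii) *Near $\tau$, the arc $\bar x$ is an extremal with reactions in some fixed closed convex cone $C$ for which $C\setminus\{0\}\subseteq U$.*

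In this statement the set $X$ is adapted to the arc. In the plane it can be prescribed.

**1.3. Theorem.** *Let $n=2$ and let $L$ be regular. Let $\bar x$ be a Lipschitz arc in a closed set $X$, defined on an open interval. Suppose that $\operatorname{ess\,inf}|\dot{\bar x}|>0$ and that every $N(\bar x(t))$ is pointed. Then $\bar x$ minimizes locally in $X$ at every time if and only if it is an extremal with reactions in $N(\bar x(t))$.*

Thus the classical principle that short pieces of extremals are minimizers holds in every planar Lipschitz domain, once the law of two impulses is made part of the definition. Example (1.1) shows that it fails otherwise.

**Comments on the literature.** Measure multipliers go back to Dubovitskii and Milyutin [6]. Nonsmooth state constraints are treated in [3, 10, 11, 17], and more recently in [9]. Conclusions (a)–(d) belong to the theory presented in [16, Chapter 10]. The behavior of the Hamiltonian across jumps is studied in [2, 12], and the junction conditions for smooth constraints are surveyed in [7]. A normal cone condition of the type (d) is used for geodesics with a Lipschitz obstacle in [5]. For shortest paths among polygons, (e) is the familiar rule that a taut string bends around a vertex. We know of no earlier general form of it.

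Our proof of Theorem 1.1 uses the change of time from [6], Clarke's penalization by Ekeland's principle [3], and a division of the arc into pieces as in the multiprocess theory of Clarke and Vinter [4]. The additional device is to shorten the pieces at each corner, under a penalty that ties their velocities to $\dot{\bar x}$ on the correct side of the corner. This occupies §§2 and 3. The converses are proved in §4 by means of a complete integral of the Hamilton–Jacobi equation.

## 2. The differential inclusion problem

**Basic hypotheses.** Let $\Omega$ be an open set containing $\bar x([a,b])$, and let $\mathbb B$ denote the closed unit ball.

(H1) The sets $X$ and $S$ are closed, and $l$ is locally Lipschitz.

(H2) On $\Omega$, the multifunction $F$ has nonempty compact values, is bounded, and is Lipschitz in the Hausdorff metric.

(H3) The function $L$ is locally Lipschitz.

A vector measure $\nu$ is *$C(t)$-valued* if its density $d\nu/d|\nu|$ lies in $C(t)$ for $|\nu|$-almost every $t$. We write $d_X$ for the distance to $X$.

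**2.1. Lemma.** *Suppose $N(x_0)$ is pointed. Let $K$ be the convex hull of its unit vectors, let $K_\sigma:=K+\sigma\mathbb B$, and let $C_\sigma$ be the cone generated by $K_\sigma\cup\{0\}$. For small $\sigma>0$ one has $0\notin K_\sigma$, and $C_\sigma$ is closed, convex and pointed. Also $\bigcap_\sigma C_\sigma=N(x_0)$. Given such a $\sigma$, all $x$ near $x_0$ satisfy*

$$
N(x)\subseteq C_\sigma\quad\text{if }x\in X,\qquad \operatorname{co}\partial d_X(x)\subseteq K_\sigma\quad\text{if }x\notin X.
$$

*Proof.* The set $K$ is compact, possibly empty, and pointedness gives $0\notin K$. The assertions about $C_\sigma$ follow. Since $N_X$ has closed graph, all unit limiting normals at points near $x_0$ lie in $K_\sigma$. This gives the first inclusion. For $x\notin X$, the elements of $\partial d_X(x)$ are unit proximal normals to $X$ at the points nearest to $x$. This gives the second. □

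We shall also use Rockafellar's characterization [13]: near a boundary point at which $N$ is pointed, $X$ is the epigraph of a Lipschitz function in suitable orthonormal coordinates.

**Known necessary conditions.** The following is a special case of the theorem of Vinter and Zheng [17]; see [16, Theorem 10.3.1].

**2.2. Theorem.** *Let $z$ be a $W^{1,1}$-local minimizer of $\varphi(z(\alpha),z(\beta))$ subject to $\dot z\in\Gamma(t,z)$ and $g(z(t))\le0$. Assume that $\varphi$ and $g$ are locally Lipschitz. Assume that $\Gamma$ has nonempty compact values, is measurable in $t$, and is bounded and Lipschitz in the state near $z(t)$, uniformly in $t$.*

*Then there exist $\lambda\ge0$, an absolutely continuous function $P_0$, and a nonnegative measure $\mu$ supported on $\{t:g(z(t))=0\}$, not all zero, and a Borel selection $\gamma(t)\in\operatorname{co}\partial g(z(t))$, with the following properties. Set*

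$$P(t):=P_0(t)+\int_{[\alpha,t)}\gamma\,d\mu,\tag{2.1}$$

*the integral being over $[\alpha,\beta]$ when $t=\beta$. Then $(P(\alpha),-P(\beta))\in\lambda\partial\varphi(z(\alpha),z(\beta))$. For almost all $t$, the vector $\dot z(t)$ maximizes $\langle P(t),\cdot\rangle$ over $\Gamma(t,z(t))$, and*

$$\dot P_0(t)\in\operatorname{co}\{\zeta:(\zeta,P(t))\in N_{\operatorname{Gr}\Gamma(t,\cdot)}(z(t),\dot z(t))\}.$$

**2.3. Corollary.** *Let $G$ satisfy* (H2), *and let $\varphi$ and $D$ be locally Lipschitz. Let $\ell(t,w)$ be measurable in $t$ and Lipschitz in $w$ of rank $\kappa(t)$, with $\kappa$ and $\ell(\cdot,0)$ bounded. Suppose that the arc $z$ and the number $r$ locally minimize*

$$
\varphi(z(\alpha),z(\beta),r)+\int_\alpha^\beta\ell(t,\dot z)\,dt\quad\text{subject to}\quad\dot z\in G(z),\quad D(z(t))\le r.
$$

*Then there is a function $P$ of the form* (2.1), *with $\gamma(t)\in\operatorname{co}\partial D(z(t))$ and $\mu$ supported on $\{t:D(z(t))=r\}$, such that*

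$$(P(\alpha),-P(\beta),\|\mu\|)\in\partial\varphi(z(\alpha),z(\beta),r)$$

*and, almost everywhere,*

$$
\dot P_0\in\operatorname{co}\{\zeta:(\zeta,P')\in N_{\operatorname{Gr}G}(z,\dot z)\text{ for some }P'\in P+\kappa\mathbb B\},\tag{2.2}
$$

$$
\langle P,w-\dot z\rangle\le\kappa|w-\dot z|\qquad\forall w\in G(z).\tag{2.3}
$$

*Proof.* Adjoin states $r$ and $y$ with $\dot r=0$ and $\dot y=\ell(t,\dot z)$. Apply Theorem 2.2 with cost $\varphi(z(\alpha),z(\beta),r(\alpha))+y(\beta)-y(\alpha)$ and with $g=D-r$. The adjoint of $y$ is $-\lambda$, and the initial adjoint of $r$ is $\|\mu\|$. When $\lambda=1$, the sum rule gives the stated conclusions.

If $k_G$ is a Lipschitz rank for $G$, then

$$(\zeta,P')\in N_{\operatorname{Gr}G}(z,w)\ \Longrightarrow\ |\zeta|\le k_G|P'|.\tag{2.4}$$

When $\lambda=0$, transversality gives $\mu=0$ and $P(\alpha)=0$. Then all the multipliers vanish by (2.4) and Gronwall's inequality, so this case does not occur. □

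**Corner times.** Let $\mathcal T$ be the set of $\tau\in(a,b)$ for which some $u\in\mathbb R^n$ satisfies

$$
\langle u,v^-\rangle<0<\langle u,v^+\rangle\qquad\forall v^\pm\in V^\pm(\tau).
$$

**2.4. Lemma.** *The set $\mathcal T$ is at most countable.*

*Proof.* The sets $V^\pm(\tau)$ are compact, so $u$ can be taken rational. They are decreasing intersections of compact sets, so $\langle u,\dot{\bar x}\rangle$ is negative a.e. just before $\tau$ and positive a.e. just after $\tau$. Thus $\tau$ is a strict local minimizer of $\langle u,\bar x(\cdot)\rangle$. A function has at most countably many such points. □

The set $\mathcal T$ depends on $\bar x$ alone. We can therefore decide where to cut the arc before any multiplier has been chosen.

## 3. Proof of Theorem 1.1

We assume $L\equiv0$ until the last paragraph of this section. For $z=(x,s)\in\mathbb R^n\times\mathbb R$, define

$$
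G(z):=\{\theta(v,1):v\in F(x),\ \tfrac12\le\theta\le\tfrac32\},\qquad D(z):=d_X(x).
$$

Put $\bar z(t):=(\bar x(t),t)$ and $\bar\xi:=(\bar x(a),\bar x(b))$. Let $M$ bound $G$, and fix $\rho>0$ with $\bar x([a,b])+2\rho\mathbb B\subseteq\Omega$.

**An auxiliary problem.** Enumerate $\mathcal T$ and fix $i\in\mathbb N$. Arrange its first $i$ points (all of them, if there are fewer) as

$$a=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=b,\qquad m\le i.$$

Choose $\delta>0$ smaller than $i^{-3}$, than $\rho$, and than each $(\tau_{j+1}-\tau_j)/3$. Put $\varepsilon:=\delta/2$, and let $E$ be the set of times within $\delta$ of some $\tau_j$.

A *broken arc* $\omega$ consists of a point $\xi=(\xi_a,\xi_b)\in S\cap(\bar\xi+\rho\mathbb B)$ and, for $j=0,\dots,m$, a trajectory $z_j$ of $G$ on an interval $[\alpha_j,\beta_j]$, subject to

$$
\tau_j\le\alpha_j\le\tau_j+\delta,\qquad \tau_{j+1}-\delta\le\beta_j\le\tau_{j+1},\qquad |z_j-\bar z|\le\rho\ \text{ on }[\alpha_j,\beta_j].
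$$

Extend $z_j$ continuously to $[\tau_j,\tau_{j+1}]$ by constants. The broken arcs form a complete metric space under the distance

$$
|\xi-\xi'|+\sum_{j=0}^m\Big(|\alpha_j-\alpha_j'|+|\beta_j-\beta_j'|+|z_j(\tau_j)-z_j'(\tau_j)|+\int_{\tau_j}^{\tau_{j+1}}|\dot z_j-\dot z_j'|\,dt\Big).
$$

The pair $(\bar\xi,\bar z)$, with no shortening, defines a broken arc $\bar\omega$.

The mismatches between consecutive pieces are

$$
e_0:=z_0(\alpha_0)-(\xi_a,a),\qquad e_j:=z_j(\alpha_j)-z_{j-1}(\beta_{j-1}),\qquad e_{m+1}:=(\xi_b,b)-z_m(\beta_m),
$$

where $1\le j\le m$. Let $r_j:=\max_tD(z_j(t))$, and define

$$
R(\omega):=\Big(\big[(l(\xi)-l(\bar\xi)+\varepsilon^2)^+\big]^2+\sum_{j=0}^{m+1}|e_j|^2+\sum_{j=0}^mr_j^2\Big)^{1/2},
$$

$$
\Phi(\omega):=R(\omega)+\sum_{j=0}^m\int_{E\cap[\alpha_j,\beta_j]}|\dot z_j-\dot{\bar z}|\,dt.\tag{3.1}
$$

The functional $\Phi$ is continuous and nonnegative, and $\Phi(\bar\omega)=\varepsilon^2$. Ekeland's principle gives a broken arc $\omega_i$, within distance $\varepsilon$ of $\bar\omega$, that minimizes $\Phi+\varepsilon\operatorname{dist}(\cdot,\omega_i)$. From now on $\xi,z_j,\alpha_j,\beta_j,e_j,r_j$ and $R$ refer to $\omega_i$. Note that $|z_j-\bar z|\le\varepsilon$, so the restrictions involving $\rho$ are inactive.

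**3.1. Lemma.** *For all large $i$, one has $R>0$.*

*Proof.* Suppose $R=0$ along a subsequence. The pieces then join to form a Lipschitz arc $(x_i,s_i)$ on $[a,b]$, and these arcs tend to $\bar z$ in $W^{1,1}$. The function $s_i$ rises from $a$ to $b$. Its derivative is at least $\frac12$, except on finitely many intervals where both $s_i$ and $x_i$ are constant. Hence $x_i=y_i\circ s_i$ for a trajectory $y_i$ of $F$ on $[a,b]$. This trajectory is admissible for (P), and its cost is at most $l(\bar\xi)-\varepsilon^2$.

The maps $u\mapsto(u\circ s_i)\dot s_i$ are linear isometries of $L^1$ into itself. They converge to the identity on continuous functions, and therefore on all of $L^1$. It follows that

$$
\|\dot y_i-\dot{\bar x}\|_1=\|\dot x_i-(\dot{\bar x}\circ s_i)\dot s_i\|_1\to0.
$$

Also $y_i(a)\to\bar x(a)$. This contradicts the local minimality of $\bar x$. □

**Approximate multipliers.** Put

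$$
\lambda_i:=(l(\xi)-l(\bar\xi)+\varepsilon^2)^+/R,\qquad Q_j:=e_j/R,
$$

and let $q_j$ be the $\mathbb R^n$-component of $Q_j$. Minimality with respect to $\xi$ gives

$$
(q_0,-q_{m+1})\in\lambda_i\partial l(\xi)+N_S(\xi)+\varepsilon\mathbb B.\tag{3.2}
$$

Next vary one piece $z_j$, holding its interval and the other pieces fixed. Since $R$ increases with $r_j$, we may treat $r_j$ as a variable upper bound for $D(z_j(\cdot))$. Corollary 2.3 then applies with $\kappa=\mathbf 1_E+\varepsilon$. It gives $P^j,\gamma^j,\mu^j$ on $[\alpha_j,\beta_j]$ that satisfy (2.1)–(2.3) and

$$
|P^j(\alpha_j)-Q_j|\le\varepsilon,\qquad P^j(\beta_j)=Q_{j+1},\qquad\|\mu^j\|=r_j/R.
$$

In particular, $\mu^j$ is carried by times at which the piece lies outside $X$, and

$$
\lambda_i^2+\sum|Q_j|^2+\sum\|\mu^j\|^2=1.\tag{3.3}
$$

Set $\beta_{-1}:=a$ and $\alpha_{m+1}:=b$. Define a function at *every* point of $[a,b]$ by

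$$
P_i:=P^j\ \text{ on }(\alpha_j,\beta_j),\qquad P_i:=Q_j\ \text{ on }[\beta_{j-1},\alpha_j].
$$

Thus $P_i(\tau_j)=Q_j$. Let $\eta_i$ equal $\dot P_0^j$ on $(\alpha_j,\beta_j)$ and zero elsewhere, and let $\mu_i:=\sum_j\mu^j$. For $t<t'$ we have

$$
P_i(t')-P_i(t)\in\int_t^{t'}\eta_i\,ds+\sum_j\int_{A_j}\gamma^j\,d\mu^j+(i+1)\varepsilon\mathbb B,\tag{3.4}
$$

where $(t,t')\subseteq A_j\subseteq[t,t']$. The mass at $a$ is included if $t=a$, and the mass at $b$ is included if $t'=b$.

**The key step.** So far we have not varied $\alpha_j$ or $\beta_j$. Shortening a piece cannot increase its violation of the state constraint, whatever the shape of $X$.

**3.2. Lemma.** *For $1\le j\le m+1$ there is $v\in V((\tau_j-\delta,\tau_j))$ such that*

$$\langle Q_j,(v,1)\rangle\ge-(2M+2)\varepsilon.\tag{3.5}$$

*For $0\le j\le m$ the same holds with some $v\in V((\tau_j,\tau_j+\delta))$.*

*Proof.* Delete the interval $I=[\beta_{j-1}-\sigma,\beta_{j-1}]$ from the domain of $z_{j-1}$. Since $\tau_j-\beta_{j-1}\le\varepsilon<\delta$, for small $\sigma$ the result is a broken arc and $I\subseteq E$. Its distance from $\omega_i$ is at most $(2M+1)\sigma$.

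The deletion adds $\int_I\dot z_{j-1}$ to $e_j$ and does not increase $r_{j-1}$. It also removes the contribution of $I$ to the integral in (3.1). Minimality therefore gives

$$
0\le\int_I\big(\langle Q_j,\dot z_{j-1}\rangle-|\dot z_{j-1}-\dot{\bar z}|\big)\,dt+(2M+1)\varepsilon\sigma+o(\sigma).
$$

Because $|Q_j|\le1$, the integrand is at most $\langle Q_j,\dot{\bar z}\rangle$. For small $\sigma$, the mean $v$ of $\dot{\bar x}$ over $I$ satisfies (3.5).

For the second assertion, delete $I=[\alpha_j,\alpha_j+\sigma]$ from the domain of $z_j$. This adds $\int_I\dot z_j$ to $e_j$, and the same computation applies. □

**Limiting conclusions.** By (3.3),

$$c_i:=\lambda_i+\sup|P_i|+\|\mu_i\|\ge(i+2)^{-1/2}.$$

Divide all the multipliers by $c_i$, keeping their names. The error terms in (3.2), (3.4) and (3.5) still tend to zero. The function $\kappa$ in (2.2)–(2.3) becomes $\kappa_i=(\mathbf 1_E+\varepsilon)/c_i$. Since $E$ has measure $O(i^{-2})$, we have $\kappa_i\to0$ in $L^1$. Almost every $t$ lies outside $E$ for all large $i$, so $\kappa_i\to0$ a.e. as well.

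By (2.4), $|\eta_i|\le k_G(|P_i|+\kappa_i)$. Hence the $\eta_i$ are uniformly integrable, and the $P_i$ have uniformly bounded variation. By the theorems of Helly and Dunford–Pettis, we can pass to a subsequence along which

$$
\lambda_i\to\lambda,\qquad P_i(t)\to P(t)\ \text{ for every }t,\qquad\eta_i\rightharpoonup\tilde\eta\ \text{ in }L^1.
$$

We may also assume that the velocities of the pieces tend to $\dot{\bar z}$ a.e.

The multifunction $(z,w,P')\mapsto\operatorname{co}\{\zeta:(\zeta,P')\in N_{\operatorname{Gr}G}(z,w)\}$ is locally bounded by (2.4), and it has closed graph by Carathéodory's theorem. Mazur's lemma and (2.2)–(2.3) now give, almost everywhere,

$$
\tilde\eta\in\operatorname{co}\{\zeta:(\zeta,P)\in N_{\operatorname{Gr}G}(\bar z,\dot{\bar z})\},\qquad\langle P,w-\dot{\bar z}\rangle\le0\quad\forall w\in G(\bar z).\tag{3.6}
$$

Write $P=(p,-h)$. The diffeomorphism $(x,v,s,\theta)\mapsto(x,s,\theta v,\theta)$ carries $\operatorname{Gr}F\times\mathbb R\times[\frac12,\frac32]$ onto $\operatorname{Gr}G$. At $\theta=1$, therefore, the vector $(\zeta,\zeta_0,p,-h)$ is normal to $\operatorname{Gr}G$ exactly when

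$$
(\zeta,p)\in N_{\operatorname{Gr}F}(x,v),\qquad\zeta_0=0,\qquad h=\langle p,v\rangle.
$$

Thus $\tilde\eta=(\eta,0)$. The last component of each $\gamma^j$ also vanishes, so (3.4) shows that $h$ is constant on all of $[a,b]$. Conclusions (a) and (b) follow from (3.6), and (c) follows from (3.2).

Fix $\tau\in[a,b]$ and a small $\sigma$, and apply Lemma 2.1 at $\bar x(\tau)$. There is a relative neighborhood $J$ of $\tau$ on which, for large $i$, each $\gamma^j$ lies in $K_\sigma\times\{0\}$ almost everywhere for $\mu^j$. Passing to the limit in (3.4), we obtain

$$
p(t')-p(t)-\int_t^{t'}\eta\,ds\in C_\sigma\qquad\text{for all }t<t'\text{ in }J.\tag{3.7}
$$

Differentiation of measures, followed by $\sigma\downarrow0$, gives (d). Since (3.7) also holds when $t$ or $t'$ equals $\tau$, it gives

$$n^\pm(\tau)\in N(\bar x(\tau))\tag{3.8}$$

whenever these impulses are defined.

Suppose that $\lambda=0$ and $p\equiv0$. Then $h=0$ by (b), so $P_i\to0$ pointwise and $\eta_i\to0$ in $L^1$. Choose $d$ with $\langle d,\cdot\rangle\ge1$ on $K_\sigma$. Pairing (3.4) with $(d,0)$ shows that the $\mu_i$-measure of a relative neighborhood of $\tau$ tends to zero. By compactness $\|\mu_i\|\to0$, and then (3.4) gives $\sup|P_i|\to0$. This contradicts the normalization. Hence $(\lambda,p)\ne0$, and after scaling $\lambda\in\{0,1\}$.

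Finally, each $\tau\in\mathcal T\cup\{a,b\}$ is one of the $\tau_j$ for all large $i$. Lemma 3.2 therefore gives, on each available side of such a $\tau$,

$$
\langle p(\tau),v^\pm\rangle\ge h\qquad\text{for some }v^\pm\in V^\pm(\tau).\tag{3.9}
$$

**The value at a jump.** Write $p^\pm:=p(\tau\pm)$. Take one-sided limits in (b), and note that $V^\pm(\tau)\subseteq\operatorname{co}F(\bar x(\tau))$. This gives

$$
\langle p^\pm,v\rangle=h,\qquad\langle p^\mp,v\rangle\le h\qquad\forall v\in V^\pm(\tau),\tag{3.10}
$$

whenever the terms are defined. At $a$ and $b$, relations (3.8)–(3.10) prove (f).

Let $\tau\in(a,b)\setminus\mathcal T$. By (3.10), the linear form $\langle p^+-p^-,\cdot\rangle$ is nonpositive on $V^-(\tau)$ and nonnegative on $V^+(\tau)$. Since $\tau\notin\mathcal T$, it vanishes at a point of one of these sets. Redefine $p(\tau):=p^+$ if that set is $V^-(\tau)$, and $p(\tau):=p^-$ otherwise. Then (e) holds at $\tau$.

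Now let $\tau\in\mathcal T$, and take $v^\pm$ from (3.9). The affine functions $f^\pm:=\langle\cdot,v^\pm\rangle-h$ satisfy

$$
f^\pm(p^\pm)=0,\qquad f^\pm(p^\mp)\le0,\qquad f^\pm(p(\tau))\ge0.
$$

Choose $u\in[p(\tau),p^+]$ with $f^-(u)=0$. Then $f^+(u)\ge0$. On the segment $[p^-,u]$ the function $f^-$ vanishes, and $f^+$ has a zero $q$. The point $q$ lies in the triangle with vertices $p^-,p(\tau),p^+$. By (3.8) and convexity, $q-p^-$ and $p^+-q$ lie in $N(\bar x(\tau))$. Redefining $p(\tau):=q$ gives (e).

These changes involve countably many points and keep the variation finite. They do not affect (a)–(d) or (f). They also preserve nontriviality: if the end values and one-sided limits of the original $p$ all vanish, then $p\equiv0$ by (3.8) and (CQ).

**The integral term.** For general $L$, take $\Omega$ bounded and apply the case just proved to the state $(x,y)$. Use the velocity set $\{(v,L(x,v)):v\in F(x)\}$, the constraint set $X\times\mathbb R$, and the cost $l+y(b)-y(a)$. The normal cone becomes $N(x)\times\{0\}$, and the adjoint of $y$ is the constant $-\lambda$.

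If $(\zeta,p,-\lambda)$ is a limiting normal to the graph of the Lipschitz function $L|_{\operatorname{Gr}F}$, and $\lambda\in\{0,1\}$, then $(\zeta,p)\in\partial L_\lambda$. This gives (a). The incoming and outgoing velocities of the augmented arc project into $V^\pm(t)$, so the other conclusions carry over directly. The proof of Theorem 1.1 is complete. □

## 4. Converse results

We write $C^\circ$ for the polar of a closed convex cone $C$. If a closed set satisfies $X+C^\circ\subseteq X$, then its proximal normals lie in $C$, and so $N(x)\subseteq C$ throughout $X$.

**A single corner.** For data independent of $x$, every corner allowed by (b) and (e) with $\lambda=1$ occurs on a global minimizer.

**4.1. Proposition.** *Let $F$ and $L$ be independent of $x$, and let $C$ be a closed convex pointed cone. Suppose that $v^\pm\in F$, $n^\pm\in C$ and $p^\pm\in\mathbb R^n$ satisfy*

$$
\langle p^\pm,v^\pm\rangle-L(v^\pm)=H_1(p^\pm)=h,\qquad p^+-p^-=n^-+n^+,\qquad\langle n^\pm,v^\pm\rangle=0.
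$$

*Let $\bar x(t)=tv^-$ on $[-1,0]$ and $\bar x(t)=tv^+$ on $[0,1]$. Then $\bar x$ minimizes $\int L$ among the trajectories of $F$ with the same endpoints in $X:=\bar x([-1,1])+C^\circ$.*

*Proof.* By connectedness, a competitor $x$ passes through a point $y$ belonging to both $\bar x([-1,0])+C^\circ$ and $\bar x([0,1])+C^\circ$. Then $\langle n^\pm,y\rangle\le0$. Use the inequality $L(\dot x)\ge\langle p^-,\dot x\rangle-h$ before that moment, and the corresponding inequality for $p^+$ afterward. The result is

$$
\int L(\dot x)\,dt\ge\int L(\dot{\bar x})\,dt-\langle p^+-p^-,y\rangle\ge\int L(\dot{\bar x})\,dt.\qquad\square
$$

**Regular Lagrangians.** From now on $L$ is regular, and $\bar x$ is Lipschitz near $\tau$ with $\operatorname{ess\,inf}|\dot{\bar x}|>0$. Let $M$ now denote a Lipschitz rank of $\bar x$. We use the chain rule for smooth functions of a function of bounded variation [1, Theorem 3.96]. At a jump, this rule averages the derivative of the outer function over the segment joining the one-sided limits.

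**4.2. Lemma.** *If $\bar x$ minimizes locally in $X$ at $\tau$, and $N(\bar x(\tau))$ is pointed, then near $\tau$ it is an extremal with reactions in $N(\bar x(t))$.*

*Proof.* Shrink $J=[\alpha,\beta]$ so that (CQ) holds on $J$ and, near $\bar x(J)$, the set $X$ is a Lipschitz epigraph or the whole space. Put $F:=(M+1)\mathbb B$. Let $x$ be a trajectory of $F$ in $X$, uniformly close to $\bar x$, and set

$$r:=|x(\alpha)-\bar x(\alpha)|+|x(\beta)-\bar x(\beta)|.$$

Its endpoints can be joined to those of $\bar x$ within $X\cap B$ by unit-speed paths of length $O(r)$. Concatenate the three paths and rescale time linearly to $J$. The action changes by $O(r)$, uniformly in $x$. So for a large constant $k$, the arc $\bar x$ locally minimizes $\int_JL+kr$ with free endpoints.

Apply Theorem 1.1. If $\lambda=0$, then (b) gives $p=0$ a.e. and (c) gives $p(\alpha)=p(\beta)=0$. Hence $p\equiv0$ by (e) and (CQ), which is impossible. So $\lambda=1$. Since $\dot{\bar x}$ is interior to $F$, conclusion (a) gives $(\eta,p)=\nabla L(\bar x,\dot{\bar x})$ a.e. The remaining requirements are (b), (d) and (e). □

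For the next two lemmas, let $\bar x$ be an extremal with energy $h$ and reactions in $C(t)$. Here $C(t)$ is either constant or equal to $N(\bar x(t))$. Write $n(s):=(d\nu/d|\nu|)(s)$ and $v^\pm:=\dot{\bar x}(\tau\pm)$.

**4.3. Lemma.** (a) *For $|\nu|$-almost every $s$ there is a decomposition*

$$n(s)=n_s^-+n_s^+,\qquad n_s^\pm\in C(s),\qquad\langle n_s^\pm,\dot{\bar x}(s\pm)\rangle=0.$$

(b) *If $\tau\in\operatorname{supp}\nu$, there are unit vectors $m^\pm\in C(\tau)$ with $\langle m^\pm,v^\pm\rangle=0$ such that*

$$\text{either}\quad v^-=v^+\quad\text{or}\quad\langle m^+,v^-\rangle<0<\langle m^-,v^+\rangle.$$

*In both cases $0\notin[v^-,v^+]$.*

*Proof.* (a) At atoms this is part of the definition. Differentiate $H(\bar x,p)=h$, using $H_x=-L_x$ and $H_p=\dot{\bar x}$. This shows that $n(s)\perp\dot{\bar x}(s\pm)$ almost everywhere for the nonatomic part of $|\nu|$. There we take $n_s^-=n(s)$ and $n_s^+=0$.

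(b) Suppose first that $\tau$ is not an atom, so that $v^-=v^+$. Let $m^-=m^+$ be a limit of normalized nonzero vectors $n_s^\pm$ as $s\to\tau$. It is orthogonal to $v^\pm$, and it belongs to $C(\tau)$ by Lemma 2.1.

If $\tau$ is an atom, write the jump as $n^-+n^+$. Since $H(\bar x(\tau),\cdot)$ is strictly convex and has the same value at $p(\tau-)$ and $p(\tau+)$,

$$\langle n^-+n^+,v^-\rangle<0<\langle n^-+n^+,v^+\rangle.$$

Thus $\langle n^+,v^-\rangle<0<\langle n^-,v^+\rangle$, and we take $m^\pm=n^\pm/|n^\pm|$. In this case $v^-$ and $v^+$ are linearly independent. In the first case they are equal and nonzero. □

The next lemma allows us to compare $\bar x(s)$ with the position of a competitor at a different time.

**4.4. Lemma.** *For every $\kappa>0$, all sufficiently small balls $B$ about $x_0:=\bar x(\tau)$ have the following property. Let $J=[\alpha,\beta]\ni\tau$ satisfy $\bar x(J)\subseteq B$, and let $x:J\to B$ be absolutely continuous with the same endpoints as $\bar x|_J$. Suppose that a nondecreasing function $\vartheta:(\alpha,\beta)\to J$ satisfies*

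$$
\langle n(s),x(\vartheta(s))-\bar x(s)\rangle\le-\kappa\,|x(\vartheta(s))-\bar x(s)|\qquad|\nu|\text{-a.e.}\tag{4.1}
$$

*Then $\int_JL(x,\dot x)\,dt\ge\int_JL(\bar x,\dot{\bar x})\,dt$.*

*Proof.* Since $v^+\ne0$, we have $h>\min H(x_0,\cdot)$. For $y$ near $x_0$, the set $\Sigma_y:=\{H(y,\cdot)=h\}$ is therefore the smooth boundary of a convex body, and $H_p\ne0$ on it. For $c\in\Sigma_{x_0}$, solve

$$H(y,\nabla_yW(y,c))=h,\qquad\nabla_yW(x_0,c)=c,\tag{4.2}$$

with $W=\langle c,y-x_0\rangle$ on the hyperplane through $x_0$ orthogonal to $H_p(x_0,c)$. These Cauchy data are noncharacteristic. The method of characteristics gives a solution that is smooth in $(y,c)$, on a ball that is independent of $c$ by compactness.

Extend $W-\langle c,y-x_0\rangle$ to all $c\in\mathbb R^n$, using the projection onto $\Sigma_{x_0}$ and a cutoff function. Then $\nabla_yW(x_0,c)=c$ for all $c$. If $B$ is small, it follows that

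$$\|\nabla_c\nabla_yW-I\|\le\tfrac12\quad\text{on }B\times\mathbb R^n.\tag{4.3}$$

Thus $\nabla_yW(y,\cdot)$ is a diffeomorphism of $\mathbb R^n$. It embeds $\Sigma_{x_0}$ in $\Sigma_y$. Both are spheres of the same dimension, so the embedding is onto.

Define $c(s)$ by $\nabla_yW(\bar x(s),c(s))=p(s+)$. This function has bounded variation and takes values in $\Sigma_{x_0}$. On $(\alpha,\beta)$ put $\mu:=|dc|$ and

$$
K(y,s):=\Big\langle\int_0^1\nabla_cW\big(y,(1-u)c(s-)+uc(s+)\big)\,du,\ \frac{dc}{d\mu}(s)\Big\rangle.
$$

For fixed $y$, the chain rule says that $s\mapsto\nabla_yW(y,c(s))$ has derivative $\nabla_yK(y,s)\,d\mu$. It also gives

$$dp=\nabla_y^2W\,\dot{\bar x}\,ds+\nabla_yK(\bar x(s),s)\,d\mu.$$

Differentiation of (4.2) shows that $\nabla_y^2W\,\dot{\bar x}=-H_x=L_x$. Hence

$$d\nu=\nabla_yK(\bar x(s),s)\,d\mu.$$

By (4.3), $|\nabla_yK|\ge\frac12$. So $\mu$ and $|\nu|$ have the same null sets, and $n(s)$ is the direction of $\nabla_yK(\bar x(s),s)$. The derivatives $\nabla_y^2K$ have a bound that depends only on $W$. If $B$ is small enough, Taylor's formula and (4.1) therefore give

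$$K(x(\vartheta(s)),s)\le K(\bar x(s),s)\qquad\mu\text{-a.e.}\tag{4.4}$$

Now define

$$
\pi(t):=\nabla_yW(x(t),c(\alpha+))+\int_{\{s:\vartheta(s)<t\}}\nabla_yK(x(t),s)\,d\mu(s).
$$

The domain of integration is an initial subinterval of $(\alpha,\beta)$. Hence $\pi(t)=\nabla_yW(x(t),c')$ for some one-sided limit $c'$ of $c$, and so $H(x(t),\pi(t))=h$. Integrate the resulting inequality $L(x,\dot x)+h\ge\langle\pi,\dot x\rangle$ and apply Fubini's theorem:

$$
\begin{aligned}
\int_J\big(L(x,\dot x)+h\big)\,dt\ \ge\ &W(x(\beta),c(\alpha+))-W(x(\alpha),c(\alpha+))\\
&+\int\big[K(x(\beta),s)-K(x(\vartheta(s)),s)\big]\,d\mu(s).
\end{aligned}
$$

For $x=\bar x$ and $\vartheta(s)=s$ we have $\pi=p$ a.e., and equality holds. Subtracting this equality and using (4.4) proves the lemma. □

If $\tau\notin\operatorname{supp}\nu$, then (4.1) is vacuous for short $J$, and $\bar x$ minimizes locally in $\mathbb R^n$ at $\tau$. In proving sufficiency below we may therefore assume $\tau\in\operatorname{supp}\nu$.

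**Proof of Theorem 1.2.** Assume (i). The cone $N(\bar x(\tau))$ is pointed, since $U$ is convex and omits $0$. Lemmas 4.2 and 2.1 give (ii), with $C=C_\sigma$ for small $\sigma$.

Assume (ii). The convex hull of the unit vectors of $C$ is a compact subset of $U$. For small $\kappa\in(0,1)$, its closed $\kappa$-neighborhood generates a closed convex cone $C'$ with $C'\setminus\{0\}\subseteq U$. The polar $T:=(C')^\circ$ satisfies

$$\langle n,w\rangle\le-\kappa|n||w|\qquad\forall n\in C,\ w\in T.\tag{4.5}$$

Take $m^\pm$ from Lemma 4.3. Let $2d>0$ be the distance from $0$ to $[v^-,v^+]$, and put $\varepsilon:=\kappa^2d/16$. Choose $J=[\alpha,\beta]$ about $\tau$ so short that $\dot{\bar x}$ is within $\varepsilon$ of $v^-$ before $\tau$ and within $\varepsilon$ of $v^+$ after $\tau$. Set

$$X: =\bar x(J)+T.$$

This set is closed, and its normal cones lie in $C'$.

Consider a point with two representations

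$$
y=\bar x(s_1)+w_1=\bar x(s_2)+w_2,\qquad\alpha\le s_1\le s_2\le\beta,\quad w_1,w_2\in T.\tag{4.6}
$$

Put $\ell:=s_2-s_1$. The vector $w_1-w_2=\bar x(s_2)-\bar x(s_1)$ is within $\varepsilon\ell$ of $\ell[v^-,v^+]$. Consequently

$$
|w_1|+|w_2|\ge d\ell,\qquad\langle m^-,w_1-w_2\rangle\ge-\varepsilon\ell,\qquad\langle m^+,w_1-w_2\rangle\le\varepsilon\ell.
$$

By (4.5), the last two inequalities give $|w_2|\ge\kappa|w_1|-\varepsilon\ell$ and $|w_1|\ge\kappa|w_2|-\varepsilon\ell$. Combining these with the first, we obtain

$$|w_k|\ge\kappa d\ell/4,\qquad k=1,2.\tag{4.7}$$

Let $s\in[s_1,s_2]$ be a time at which Lemma 4.3(a) holds, and let $n'$ be either $n_s^-$ or $n_s^+$. Choose $k=1$ if $s<\tau$ and $k=2$ if $s>\tau$. If $s=\tau$, choose $k=1$ for $n_s^-$ and $k=2$ for $n_s^+$. In each case, between $s$ and $s_k$ the velocity $\dot{\bar x}$ is within $2\varepsilon$ of a vector orthogonal to $n'$. By (4.5) and (4.7),

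$$
\langle n',y-\bar x(s)\rangle\le|n'|\big(-\kappa|w_k|+2\varepsilon\ell\big)\le-\tfrac\kappa2|n'||w_k|.
$$

Also,

$$|y-\bar x(s)|\le|w_k|+M\ell\le\Big(1+\frac{4M}{\kappa d}\Big)|w_k|.$$

Add the estimates for $n_s^-$ and $n_s^+$, and use $|n_s^-|+|n_s^+|\ge1$. This gives

$$\langle n(s),y-\bar x(s)\rangle\le-\kappa'|y-\bar x(s)|,\tag{4.8}$$

where $\kappa'>0$ does not depend on $J$. Choose $B$ by Lemma 4.4 for $\kappa'$. Then shrink $J$, and with it $X$, so that $\bar x(J)\subseteq B$.

Let $x:J\to X\cap B$ be a competitor, and define

$$\vartheta(s):=\min\{t\in J:x(t)\in\bar x([s,\beta])+T\}.$$

The minimum exists because $x(\beta)=\bar x(\beta)$, and $\vartheta$ is nondecreasing. The arc $x$ starts in the closed set $\bar x([\alpha,s])+T$ and stays there until time $\vartheta(s)$. Thus $y=x(\vartheta(s))$ has the form (4.6) with $s_1\le s\le s_2$. Inequality (4.8) and Lemma 4.4 now prove (i). □

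**Proof of Theorem 1.3.** Necessity follows from Lemma 4.2, since the definition of an extremal is local.

For sufficiency, let $\tau\in\operatorname{supp}\nu$. Since $N=\{0\}$ in the interior of $X$, the arc lies on the boundary at all times in $\operatorname{supp}\nu$. Near $\bar x(\tau)$, choose orthonormal coordinates in which $X=\{x_2\ge\varphi(x_1)\}$ with $\varphi$ Lipschitz. For $e=(0,1)$ and some $\kappa>0$, all normals at nearby points satisfy $\langle n,e\rangle\le-\kappa|n|$.

The vectors $m^\pm$ of Lemma 4.3 are therefore positive multiples of $(k^\pm,-1)$ for some numbers $k^\pm$. Orthogonality gives $v^\pm=v_1^\pm(1,k^\pm)$ with $v_1^\pm\ne0$. If $v^-\ne v^+$, the strict inequalities of that lemma become

$$v_1^-(k^--k^+)>0,\qquad v_1^+(k^--k^+)>0.$$

In every case, then, $v_1^-$ and $v_1^+$ have the same sign. So $\bar x_1$ is strictly monotone near $\tau$, and we may assume it increases.

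Choose $B$ by Lemma 4.4, small enough that the epigraph representation holds in $B$. Choose $J$ about $\tau$ so that $\bar x(J)\subseteq B$ and $\bar x_1$ increases on $J$. Given a competitor $x:J\to X\cap B$, let $\vartheta(s)$ be the first time at which $x_1=\bar x_1(s)$. This function is nondecreasing.

For $s\in\operatorname{supp}\nu$, the point $x(\vartheta(s))\in X$ lies on the vertical line through the boundary point $\bar x(s)$. Hence $x(\vartheta(s))-\bar x(s)$ is a nonnegative multiple of $e$, and (4.1) holds. By Lemma 4.4, $\bar x$ minimizes locally in $X$ at $\tau$. □

## References

1. L. Ambrosio, N. Fusco, and D. Pallara, *Functions of bounded variation and free discontinuity problems*, Oxford Univ. Press, 2000.
2. A. V. Arutyunov and S. M. Aseev, *Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints*, SIAM J. Control Optim. **35** (1997), 930–952.
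3. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.
4. F. H. Clarke and R. B. Vinter, *Optimal multiprocesses*, SIAM J. Control Optim. **27** (1989), 1072–1091.
5. M. Degiovanni and L. Morbini, *Closed geodesics with Lipschitz obstacle*, J. Math. Anal. Appl. **233** (1999), 767–789.
6. A. Ya. Dubovitskii and A. A. Milyutin, *Extremum problems in the presence of restrictions*, USSR Comput. Math. Math. Phys. **5** (1965), no. 3, 1–80.
7. R. F. Hartl, S. P. Sethi, and R. G. Vickson, *A survey of the maximum principles for optimal control problems with state constraints*, SIAM Rev. **37** (1995), 181–218.
8. A. D. Ioffe, *Euler–Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc. **349** (1997), 2871–2900.
9. A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647 (2019).
10. P. D. Loewen and R. T. Rockafellar, *The adjoint arc in nonsmooth optimization*, Trans. Amer. Math. Soc. **325** (1991), 39–72.
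11. P. D. Loewen and R. T. Rockafellar, *Optimal control of unbounded differential inclusions*, SIAM J. Control Optim. **32** (1994), 442–470.
12. M. Palladino and R. B. Vinter, *Regularity of the Hamiltonian along optimal trajectories*, SIAM J. Control Optim. **53** (2015), 1892–1919.
13. R. T. Rockafellar, *Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$*, Nonlinear Anal. **3** (1979), 145–154.
14. R. T. Rockafellar, *Equivalent subgradient versions of Hamiltonian and Euler–Lagrange equations in variational analysis*, SIAM J. Control Optim. **34** (1996), 1300–1314.
15. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.
16. R. B. Vinter, *Optimal control*, Birkhäuser, Boston, 2000.
17. R. B. Vinter and H. Zheng, *Necessary conditions for optimal control problems with state constraints*, Trans. Amer. Math. Soc. **350** (1998), 1181–1204.
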